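\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{remark}{Remark}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\toL}{\xrightarrow{L}}
\newcommand{\toP}{\xrightarrow{P}}

\begin{document}

\title{A Short Proof of the Null Distribution of the Projected Score Test}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
\textbf{Abstract}
\end{center}
Imaging and genetic studies often have more predictors than subjects, and Rao's score statistic is then undefined. The projected score test of Vandekar, Reiss, and Shinohara replaces it by the largest standardized score in a chosen subspace. Their main theorem gives a normal limit for the rotated scores, a closed form for the statistic, and a chi-squared limit. Here, we prove all three conclusions in about a page, including the effect of estimating the nuisance parameter. One first-order bound on the scores controls both the numerator and the denominator of the statistic. No limit distribution for the nuisance estimator is needed, and the variance estimator requires no limit theory or moment condition of its own. Our hypotheses are weaker than the usual regularity conditions for the score test. We also show that the two conditions explicitly listed with the original theorem do not suffice on their own.

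\section{Introduction}

In neuroimaging and genetics, an outcome is routinely tested against thousands of predictors measured on a few hundred subjects. Score tests suit this setting because only the null model has to be fitted. Suppose the observations are iid with density $f(y;\alpha,\beta)$, where $\alpha\in\R^m$ is a nuisance parameter, and consider $H_0:\beta=\beta_0$ for $\beta\in\R^p$. Write $S$ for the average score for $\beta$ at the null fit, and $\hat\Omega$ for the estimated covariance of $n^{1/2}S$. The statistic of \citet{rao} is the largest value of
\begin{equation}\label{eq:ratio}
n\frac{(\zeta^TS)^2}{\zeta^T\hat\Omega\zeta}
\end{equation}
over weights $\zeta\in\R^p$. It breaks down for $p>n$, since $\hat\Omega$ is then singular.

\citet{vrs}, hereafter VRS, restrict the weights to an $r$-dimensional subspace and call the result the projected score test (PST). Their main result, Theorem 2.2, says that the rotated scores are asymptotically normal and that the maximum is a quadratic form with a $\chi^2_r$ limit. Their proof evaluates the maximum with a lemma from \citet{jw} and passes quickly over two probabilistic steps. It applies the central limit theorem to fitted scores, which are dependent because they share the estimate of $\alpha$, and it takes the consistency of the estimated information as known. Those two steps are where the work lies.

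The classical way to supply them goes back to \citet{rao} and \citet{silvey}, and a complete account is in \citet[Sections 3, 4 and 9]{nm}. One expands the likelihood equations, proves that the Hessian converges at random intermediate points, derives the asymptotic distribution of the estimator, and substitutes it into the score. For the outer-product variance estimator, which the PST uses, one then applies a second locally uniform law of large numbers, under the additional assumption that the squared scores have an integrable envelope. \citet{neyman} shortens the first part by using the efficient score, which is insensitive to first order to the nuisance estimate. Recently, \citet{se} extended the efficient score argument to parameters near a boundary. They standardize by the expected information, and they take normality of the score and control of the observed information as hypotheses to be checked in each model.

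In this paper, we keep Neyman's elimination of the nuisance parameter and dispense with the separate theory for the variance. Fitting the null model moves the individual scores by $O_P(n^{-1/2})$ on average, whereas the largest score is $o_P(n^{1/2})$. The change in the average outer product is bounded by the product of these quantities, so a single inequality shows that it vanishes. One change of variables then gives both the closed form and the chi-squared limit. The individual devices are not new. Our treatment of the remainder by dominated convergence follows \citet[Lemma 4.3]{nm}, and bounding an average through its largest term is familiar from empirical likelihood \citep{owen}.

The hypotheses call for a comment. VRS announce their result under standard regularity conditions, but their Appendix A.2 lists only that the score has mean zero and finite variance. Under those two conditions alone the statement is false (Proposition \ref{prop:examples}). We therefore prove it under the standard conditions, in a weakened form that we state explicitly, with all of its conclusions and for arbitrary $m$, $p$ and subspace. Comments on VRS refer to the 2017 arXiv version.

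Throughout, vectors are columns, $|\cdot|$ is the Euclidean norm of a vector or the operator norm of a matrix, and a bar denotes an average over $i=1,\ldots,n$. We write $\toL$ and $\toP$ for convergence in law and in probability as $n\to\infty$. All probabilities are computed at the true null parameter $(\alpha_0,\beta_0)$.

\section{The Projected Score Test}

Section \ref{sec:pst} recalls the statistic and states the theorem. Section \ref{sec:conditions} explains what its conditions contribute.

\subsection{The null distribution of the PST}\label{sec:pst}

Let $Y_1,\ldots,Y_n$ be the observations, let $\hat\alpha$ maximize the likelihood subject to $\beta=\beta_0$, and put
\[
S=n^{-1}\sum_{i=1}^n\partial_\beta\log f(Y_i;\hat\alpha,\beta_0).
\]
With $\theta=(\alpha,\beta)$, partition the Fisher information at $(\alpha_0,\beta_0)$ and define the efficient information $\Omega$ by
\[
\E\{(\partial_\theta\log f)(\partial_\theta\log f)^T\}
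=\begin{bmatrix}\Omega_\alpha&\Omega_{\alpha\beta}\\ \Omega_{\beta\alpha}&\Omega_\beta\end{bmatrix},
\qquad
\Omega=\Omega_\beta-\Omega_{\beta\alpha}\Omega_\alpha^{-1}\Omega_{\alpha\beta}.
\]
The estimate $\hat\Omega$ is given by the same formulas, with the expectation replaced by the sample average at $(\hat\alpha,\beta_0)$.

\begin{definition}[VRS]\label{def:pst}
For a fixed subspace $\LL\subset\R^p$ of dimension $r$, with $1\le r<n-m$, the PST statistic is
\[
R^{\LL}=\max_{\zeta\in\LL\setminus\{0\}}n\frac{(\zeta^TS)^2}{\zeta^T\hat\Omega\zeta}.
\]
\end{definition}

\begin{theorem}\label{thm:main}
Let the columns of the $p\times r$ matrix $Q$ be an orthonormal basis of $\LL$, and set
\[
S^Q=Q^TS,\qquad V=Q^T\Omega Q,\qquad \hat V=Q^T\hat\Omega Q.
\]
Under $H_0$ and the conditions of Appendix \ref{app:conditions}, $\hat V\toP V$ and
\begin{equation}\label{eq:normal}
n^{1/2}S^Q\toL N_r(0,V).
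\end{equation}
Whenever $\hat V$ is invertible,
\begin{equation}\label{eq:closed}
R^{\LL}=n(S^Q)^T\hat V^{-1}S^Q.
\end{equation}
If $V$ is invertible, then $R^{\LL}\toL\chi^2_r$.
\end{theorem}

Appendix \ref{app:proof} contains the proof. The matrix $\Omega$ may be singular, and smoothness is required only of the $m+r$ scores that enter the statistic. Since Definition \ref{def:pst} does not involve $Q$, the right side of \eqref{eq:closed} is the same for every basis.

\subsection{The role of the conditions}\label{sec:conditions}

Appendix \ref{app:conditions} has four conditions: (1) the moment assumptions listed by VRS; (2) differentiability of the score in $\alpha$ at the single point $\alpha_0$, with dominated difference quotients; (3) the information equality; and (4) consistency of $\hat\alpha$.

When $m=0$, Conditions 2--4 are empty. In that case $Vv=0$ forces $\hat Vv=0$ almost surely, so the assumption of VRS that $\hat V$ is invertible makes $V$ invertible, and we recover their statement exactly as listed. A single nuisance parameter changes this.

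\begin{proposition}\label{prop:examples}
Each of the following occurs in a model with $m=p=r=1$ whose density is real analytic in $\theta$, which satisfies Conditions 1 and 2, and in which $\E S=0$ and $\hat V>0$ almost surely for every $n\ge3$.
\begin{itemize}
\item[(a)] Condition 4 holds and $V=1$, but $n^{1/2}S\sim N(0,5/4)$ and $R^{\LL}\toL\frac54\chi^2_1$.
\item[(b)] Conditions 3 and 4 hold, but $V=0$ and $R^{\LL}/n\toP1/2$.
\item[(c)] Condition 3 holds and $V=1$, but $n^{1/2}S\toL N(0,e^2)$ for a choice of maximum likelihood estimator.
\end{itemize}
\end{proposition}

The models are constructed in Appendix \ref{app:examples}. They show that neither Condition 3 nor Condition 4 can be deleted, and that invertibility of $\hat V$ cannot stand in for invertibility of $V$.

\section{The PST in Generalized Linear Models}

VRS apply the test to logistic regression. For that model, and for the normal linear model, second moments of the predictors are enough to give all four conditions. Let the observations be iid triples $(y_i,x_i,g_i)$ with
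\[
\E(y_i\mid x_i,g_i)=\mu(\alpha^Tx_i+\beta^Tg_i),
\]
where the law of $(x_i,g_i)$ does not depend on $\theta$. Let $z_i\in\R^{m+r}$ stack $x_i$ on $Q^Tg_i$.

\begin{corollary}\label{cor:glm}
In logistic regression, or in normal linear regression with unit variance, suppose that $\E z_1z_1^T$ is finite and invertible. Then under $H_0$ the conditions of Theorem \ref{thm:main} hold, $V$ is invertible, and $R^{\LL}\toL\chi^2_r$.
\end{corollary}

The proof, including the consistency of $\hat\alpha$, is in Appendix \ref{app:glm}. In the linear model, the classical envelope for the squared scores would require fourth moments of $x_i$.

\section{Discussion}

We have derived the null distribution of the PST from one expansion, one inequality and one change of variables. Compared with the classical complete argument, the proof uses no Hessian away from the true parameter, no limit distribution for $\hat\alpha$, and no second envelope or uniform law for the outer products. A reader who grants \eqref{eq:normal} and $\hat V\toP V$, as the argument of VRS in effect does, needs only the final step of Appendix \ref{app:proof}.

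The result has three limitations. First, it assumes more than the two conditions listed by VRS, as any correct version must. Second, Condition 2 is sufficient but is not claimed to be necessary; it excludes scores with jumps, such as that of the Laplace location model. Third, $p$ and $\LL$ are fixed, as in the original theorem. We do not treat subspaces estimated from the sample, or the separate results of VRS on grid refinement and on exact distributions in linear models.

\appendix
\renewcommand{\theequation}{A\arabic{equation}}
\setcounter{equation}{0}

\section{Appendix}

\subsection{Theoretical framework}\label{app:framework}

The statistic depends on each observation only through the vector
\[
s_i(\alpha)=\begin{bmatrix}a_i(\alpha)\\ b_i(\alpha)\end{bmatrix}
=\begin{bmatrix}\partial_\alpha\log f(Y_i;\alpha,\beta_0)\\ Q^T\partial_\beta\log f(Y_i;\alpha,\beta_0)\end{bmatrix}\in\R^{m+r}.
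\]
An omitted argument means $\alpha_0$, and $\hat s_i=s_i(\hat\alpha)$. Let $\Sigma=\E s_1s_1^T$ and $\hat\Sigma=n^{-1}\sum_i\hat s_i\hat s_i^T$, partitioned into blocks of sizes $m$ and $r$. Directly from the definitions, $S^Q=\bar b(\hat\alpha)$ and
\begin{equation}\label{eq:schur}
V=\Sigma_{22}-\Sigma_{21}\Sigma_{11}^{-1}\Sigma_{12},\qquad
\hat V=\hat\Sigma_{22}-\hat\Sigma_{21}\hat\Sigma_{11}^{-1}\hat\Sigma_{12}.
\end{equation}
In limit statements, a quantity that is undefined on an event of vanishing probability may be given any value there.

Besides dominated convergence, we use three facts \citep[Chapter 2]{vdv}. For iid integrable vectors, $\bar T\toP\E T_1$. For iid vectors with mean zero and finite, possibly singular, covariance $\Gamma$, $n^{1/2}\bar T\toL N(0,\Gamma)$. Finally, if $T_n\toL T$, $U_n\toP u$ for a constant $u$, and $\phi$ is continuous at every point $(t,u)$, then $\phi(T_n,U_n)\toL\phi(T,u)$.

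\subsection{Conditions for Theorem \ref{thm:main}}\label{app:conditions}

\begin{enumerate}
\item $\E s_1=0$ and $\E|s_1|^2<\infty$. The matrix $\Sigma_{11}=\Omega_\alpha$ is invertible, as the definition of $\Omega$ requires.
\item Almost surely, $s_i(\cdot)$ is defined and continuous on a fixed open ball about $\alpha_0$, has a derivative $H_i$ at $\alpha_0$, and satisfies
\[
|s_i(\alpha)-s_i|\le M_i|\alpha-\alpha_0|
\]
on the ball, where $M_i=M(Y_i)$ and $\E M_1<\infty$.
\item $\E H_1=-J$, where $J=\E s_1a_1^T$ consists of the first $m$ columns of $\Sigma$.
\item $\hat\alpha\toP\alpha_0$.
\end{enumerate}
By the mean value inequality, Condition 2 follows from the usual assumption that $\log f$ is twice continuously differentiable and its Hessian has an integrable envelope near the true parameter.

\subsection{Proof of Theorem \ref{thm:main}}\label{app:proof}

Put $d=\hat\alpha-\alpha_0$. In proving the limits we may assume, by Condition 4, that $\hat\alpha$ lies in the ball of Condition 2. It then satisfies the likelihood equation $\bar a(\hat\alpha)=0$.

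\paragraph{The scores.}
For small $\delta>0$ let
\[
D_i(\delta)=\sup_{0<|h|\le\delta}\frac{|s_i(\alpha_0+h)-s_i-H_ih|}{|h|}.
\]
This is at most $2M_i$ and tends to zero with $\delta$, so $\E D_1(\delta)\to0$ as $\delta\to0$. For $|h|\le\delta$,
\begin{equation}\label{eq:remainder}
|\bar s(\alpha_0+h)-\bar s+Jh|\le\{\bar D(\delta)+|\bar H+J|\}\,|h|,
\end{equation}
and the factor in braces converges in probability to $\E D_1(\delta)$. Take $h=d$. Because $d\toP0$ and $\delta$ is arbitrary,
\begin{equation}\label{eq:expansion}
\begin{bmatrix}0\\ S^Q\end{bmatrix}=\bar s-Jd+o_P(1)|d|.
\end{equation}
The first $m$ rows give $|d|\le|\Sigma_{11}^{-1}\bar a|+o_P(1)|d|$, so $d=O_P(n^{-1/2})$. The matrix $K=[\,-\Sigma_{21}\Sigma_{11}^{-1}\ \ I_r\,]$ satisfies $K\Sigma=[\,0\ \ V\,]$, whence $KJ=0$ and $K\Sigma K^T=V$. Multiplying \eqref{eq:expansion} by $n^{1/2}K$ proves \eqref{eq:normal}:
\[
n^{1/2}S^Q=n^{1/2}K\bar s+o_P(1)\toL N_r(0,V).
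\]

\paragraph{The variance.}
Since $|\hat s_i-s_i|\le M_i|d|$,
\begin{equation}\label{eq:variance}
\Bigl|\hat\Sigma-n^{-1}\sum_{i=1}^ns_is_i^T\Bigr|
\le\bar M\Bigl(2|d|\max_{i\le n}|s_i|+|d|^2\max_{i\le n}M_i\Bigr).
\end{equation}
The maximum of $n$ copies of an integrable variable $T\ge0$ is $o_P(n)$, because $n\P(T>\epsilon n)\le\epsilon^{-1}\E(T;\,T>\epsilon n)\to0$. Applied to $|s_i|^2$ and to $M_i$, together with $d=O_P(n^{-1/2})$, this makes \eqref{eq:variance} $o_P(1)$. Hence $\hat\Sigma\toP\Sigma$, and $\hat V\toP V$ by \eqref{eq:schur}.

\paragraph{The statistic.}
As a Schur complement of a Gram matrix, $\hat V$ is positive semidefinite. When it is invertible, put $Z=n^{1/2}\hat V^{-1/2}S^Q$ and write the elements of $\LL$ as $\zeta=Q\hat V^{-1/2}v$ with $v\in\R^r$. The ratio \eqref{eq:ratio} becomes $(v^TZ)^2/|v|^2$, whose maximum is $|Z|^2$ by Cauchy--Schwarz. This is \eqref{eq:closed}. If $V$ is invertible, so is $\hat V$ with probability tending to one, and $Z\toL N_r(0,I_r)$. Therefore $R^{\LL}=|Z|^2\toL\chi^2_r$. \qed

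\begin{remark}
\normalfont The proof also shows what happens without Condition 3. Suppose $-\E H_1$ has upper block $A$, assumed invertible, and lower block $B$. Repeat the argument with $-\E H_1$ in place of $J$ and $[\,-BA^{-1}\ \ I_r\,]$ in place of $K$. Then $\hat V\toP V$ still holds, but
\[
n^{1/2}S^Q\toL N_r(0,\,V+\Delta\Sigma_{11}\Delta^T),\qquad \Delta=BA^{-1}-\Sigma_{21}\Sigma_{11}^{-1}.
\]
This is the sandwich variance of generalized score tests \citep{boos}. Thus \eqref{eq:normal} holds in this setting if and only if $\Delta=0$.
\end{remark}

\subsection{Proof of Proposition \ref{prop:examples}}\label{app:examples}

Take $\alpha_0=\beta_0=0$ and $Q=1$. Let $Y=(X,W,C)$ have independent coordinates
\[
X\sim N(\nu(\alpha),1),\qquad W\sim N(\beta\tau(\alpha),1),\qquad C\sim\text{Poisson}(\lambda(\alpha+\beta)),
\]
with the following choices.
\begin{center}
\begin{tabular}{lccc}
\hline
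 & $\nu(t)$ & $\tau(t)$ & $\lambda(t)$\\
\hline
(a) & $t$ & $1$ & $t^2/2$\\
(b) & $t$ & $t^3$ & $t^4/4$\\
(c) & $t^3-t$ & $e^t$ & $0$\\
\hline
\end{tabular}
\end{center}
At the true parameter every $C_i$ is zero almost surely, so
\[
a_i(\alpha)=\nu'(\alpha)\{X_i-\nu(\alpha)\}-\lambda'(\alpha),\qquad
b_i(\alpha)=\tau(\alpha)W_i-\lambda'(\alpha).
\]
Conditions 1 and 2 hold, with $M_i$ a constant multiple of $1+|X_i|+|W_i|$.

In (a), $s_i=(X_i,W_i)^T$, $V=1$ and $\hat\alpha=\bar X/2$. Thus $S=\bar W-\bar X/2$ is normal with mean zero and variance $5/(4n)$. Also $\hat s_i=(X_i-\bar X,\,W_i-\bar X/2)^T$, so $\hat V\toP1$ and $R^{\LL}\toL\frac54\chi^2_1$. The mechanism is a known one: nearby distributions place mass of second order outside the true support \citep[see][]{pollard}.

In (b), $s_i=(X_i,0)^T$ and $H_i=(-1,0)^T$, so Condition 3 holds and $V=0$. The estimator solves $\hat\alpha+\hat\alpha^3=\bar X$, so it is consistent and almost surely nonzero. Now $\hat s_i=(X_i-\bar X,\,\hat\alpha^3(W_i-1))^T$, which gives $S/\hat\alpha^3\toP-1$ and $\hat V/\hat\alpha^6\toP2$. Hence $R^{\LL}/n=S^2/\hat V\toP1/2$.

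In (c), $s_i=(-X_i,W_i)^T$ and $H_i=(-1,W_i)^T$, so Condition 3 holds and $V=1$. Every root of $\alpha^3-\alpha=\bar X$ maximizes the null likelihood, and we choose the largest. Then $\hat\alpha\toP1$ and $n^{1/2}S=e^{\hat\alpha}n^{1/2}\bar W\toL N(0,e^2)$.

In all three cases $\hat\alpha$ is a function of $\bar X$ and $\tau(\hat\alpha)$ is integrable. So $\E S=-\E\lambda'(\hat\alpha)$, which is zero by symmetry in (a) and (b) and trivially in (c). Almost surely, the vector $(a_i(\hat\alpha))_{i\le n}$ is nonzero and $\tau(\hat\alpha)\ne0$. Given the $X_i$, the vector $(b_i(\hat\alpha))_{i\le n}$ therefore has a density on $\R^n$, and the two vectors are almost surely linearly independent. Thus $\hat V>0$. \qed

\subsection{Proof of Corollary \ref{cor:glm}}\label{app:glm}

In both models $s_i(\alpha)=z_i\{y_i-\mu(\alpha^Tx_i)\}$ and $0<\mu'\le1$, and the conditional variance of $y_i$ is $w_i=\mu'(\alpha_0^Tx_i)$. Hence $\E s_1=0$ and $\Sigma=\E w_1z_1z_1^T$ is finite and positive definite. This gives Condition 1 and the invertibility of $V$. Conditions 2 and 3 hold with $M_i=|z_i||x_i|$ and $H_i=-w_iz_ix_i^T$.

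For Condition 4, let $\kappa>0$ be the smallest eigenvalue of $\Sigma_{11}$, and take any $\delta>0$ small enough that $\E D_1(\delta)<\kappa$. Inequality \eqref{eq:remainder}, which does not use Condition 4, gives
\[
\sup_{|h|=\delta}h^T\bar a(\alpha_0+h)\le\delta|\bar a|+\delta^2\{\bar D(\delta)+|\bar H+J|-\kappa\}.
\]
The right side converges in probability to a negative number. When it is negative, the null log-likelihood, being concave, strictly decreases along every ray from $\alpha_0$ beyond distance $\delta$. A maximizer then exists, and every maximizer lies within $\delta$ of $\alpha_0$. So $\hat\alpha\toP\alpha_0$, and Theorem \ref{thm:main} applies. \qed

\end{document}
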